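\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,natbib}
\theoremstyle{plain}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corol}{Corollary}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}

\begin{document}
\title{\textbf{The complexity of strong compatibility in multivariate logistic models for categorical responses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate logistic link describes several categorical responses through their marginal logits and marginal log odds ratios, but not every parameter value comes from a joint distribution. Glonek and McCullagh (1995) observed that no readily computable criterion for validity was available. We prove that no polynomial-time criterion exists. When each response has at most three categories and all interactions above second order are zero, deciding validity is $\EXP$-hard. The resulting lower bound needs no complexity assumption. For binary responses the problem is $\PSPACE$-hard, already for third-order models with polynomially bounded parameters. We give algorithms that match both bounds once a precision is included in the input. The proofs rest on a universality property: conditionally on one rare cell, a second-order model can reproduce association parameters of any order whose odds are computable in polynomial space.
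\end{abstract}

\section{Introduction}
We consider the joint distribution $\pi$ of categorical responses $Z_1,\dots,Z_q$. There are two standard ways to attach interpretable parameters to $\pi$. A log-linear model uses contrasts of the logarithm of the full table. The multivariate logistic model \citep{mn,gm} uses, for each set of responses, the highest-order contrasts in the marginal table of that set. Its parameters are the marginal logits, the marginal log odds ratios and their higher-order analogues. They keep their meaning when responses are added or removed, which makes them attractive for longitudinal and clustered data. In regression, one makes them linear in the predictors and sets those above some order to zero.

The price of this interpretation is that a parameter vector $\eta$ need not come from any distribution. When it does, $\eta$ is called \emph{strongly compatible} \citep{br}; we will simply say \emph{compatible}.

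\begin{example}[Three binary responses]\label{ex:triangle}
Let the three marginal logits be zero. A pair with log odds ratio $\eta_{ij}$ then disagrees with probability $d_{ij}=1/(1+e^{\eta_{ij}/2})$. Take $\eta_{13}=2$ and $\eta_{23}=-2$, so that $d_{13}\approx0.27$ and $d_{23}\approx0.73$. If $\eta_{12}=0$, there is a positive table with these margins. It is invariant under flipping all three responses, it makes $Z_i$ the odd one out with probability $(d_{ij}+d_{ik}-d_{jk})/2$, and it makes all three agree with probability $1/4$. If $\eta_{12}\geq2$, there is no such table, because $d_{23}>d_{12}+d_{13}$.
\end{example}

\citet{gm} remarked that ``no readily computable criterion'' for compatibility was available. For binary responses, \citet{qi} gave a recursion that visits all $2^q$ margins. \citet[Section 4.1]{zmr} note that this recursion does not cover responses with three or more categories and that the general question remains unresolved. This is one of their reasons for basing association structure learning on the joint log-linear link.

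A second-order model has only $O(q^2)$ parameters. One might therefore hope for a test that works on these parameters directly, as positive definiteness does for a covariance matrix. In this paper, we show that there is no efficient test of this or any other kind. Compatibility of second-order models with at most three categories per response is hard for exponential time, and so is provably not decidable in polynomial time. For binary responses it is hard for polynomial space, as is the approximation of a single likelihood value. We also give matching upper bounds. The step from two categories to three thus changes the complexity of the problem, unless $\PSPACE=\EXP$.

The difficulty comes from the parameters that are set to zero. Each of them imposes a nonlinear equation on one margin in terms of smaller margins. We show that these exponentially many equations can be made to carry out a prescribed computation, whose output is the conditional association structure of a few responses given a rare cell of the others.

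We end this section with notation. Let $V=\{1,\dots,q\}$, let $Z_j$ take values in $\{0,\dots,J_j-1\}$, and let $\cJ$ be the set of cells, with $N=|\cJ|$. For a cell $y$, put $s(y)=\{j:y_j\neq0\}$ and $|y|=|s(y)|$. Write $x\leq y$ if $x_j\in\{0,y_j\}$ for all $j$. For a function $F$ on $\cJ$, define
\[
\Delta F(y)=\sum_{x\leq y}(-1)^{|y|-|x|}F(x),\qquad y\neq0 .
\]
Distances are in the maximum norm, and $a=b\pm\epsilon$ means $|a-b|\leq\epsilon$. The classes $\PSPACE$ and $\EXP$ consist of the problems decidable in polynomial space and in time $2^{\mathrm{poly}}$, respectively. Proofs of the lemmas and of Theorem~\ref{thm:upper} are in the Supplementary Material, which follows the discussion.

\section{Strong compatibility of the multivariate logistic link}
\subsection{Overview}
For $S\supseteq s(x)$, let $\pi_S(x)=\mathbb P(Z_S=x_S)$. The multivariate logistic parameter of a positive distribution $\pi$ is
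\begin{equation}\label{eq:eta}
\eta(y)=\sum_{x\leq y}(-1)^{|y|-|x|}\log\pi_{s(y)}(x),\qquad y\neq0 .
\end{equation}
We say that $\eta$ has \emph{order at most $d$} if $\eta(y)=0$ whenever $|y|>d$. If $F$ is a sum of functions of at most $d$ coordinates, then $\Delta F$ has order at most $d$. We use baseline contrasts. Any other rational coding differs by an invertible linear map within each support, so it has the same order and leads to the same problem.

It is convenient to describe $\pi$ by the probabilities $\mu(y)=\pi_{s(y)}(y)$, with $\mu(0)=1$. By inclusion--exclusion,
\begin{equation}\label{eq:ie}
\pi_S(x)=\sum_{y\geq x,\ s(y)\subseteq S}(-1)^{|y|-|x|}\mu(y)=\lambda_S(x)+(B_St)(x).
\end{equation}
Here $t=\{\mu(y)\}_{s(y)=S}$, the matrix $B_S$ has entries $(-1)^{|y|-|x|}\one(x\leq y)$, and $\lambda_S$ collects the terms with $s(y)\subsetneq S$. Conversely, any real array $\mu$ with $\mu(0)=1$ defines through \eqref{eq:ie} a consistent family of signed tables. The parameters with support $S$ are $\eta_S=B_S^\top\log\pi_S$.

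The first lemma is the classical mixed parameterization \citep{bn,br}. The second makes the smoothness of the link quantitative.

\begin{lemma}[Sequential criterion]\label{lem:seq}
Fix $\lambda_S$, and suppose that $\lambda_S+B_St$ is positive for some $t$. Then for every $\eta_S$, exactly one such $t$ satisfies $B_S^\top\log(\lambda_S+B_St)=\eta_S$. It minimizes
\begin{equation}\label{eq:convex}
\sum_x(\lambda_S+B_St)(x)\log(\lambda_S+B_St)(x)-\eta_S^\top t .
\end{equation}
In particular, the parameters supported within $S$ determine $\pi_S$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
Let $\pi$ have parameter $\eta$ and all cells at least $\alpha$, and put $\Gamma=N(4N^3/\alpha)^q$. If $\|\eta'-\eta\|_\infty<\alpha/(2\Gamma)$, then $\eta'$ is compatible. Its distribution satisfies $\max(\|\pi'-\pi\|_\infty,\|\mu'-\mu\|_\infty)\leq\Gamma\|\eta'-\eta\|_\infty$.
\end{lemma}

\subsection{Main results}
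By Lemma~\ref{lem:seq}, the parameters with support $V$ have no effect on compatibility. Call $\eta$ \emph{$\alpha$-compatible} if some distribution with all cells at least $\alpha$ has the parameters $\eta(y)$ for all $s(y)\neq V$. Then $\eta$ is compatible if and only if it is $\alpha$-compatible for some $\alpha>0$.

An instance of the problem \textsc{Compatibility} consists of $J_1,\dots,J_q$, a list of the nonzero entries of a rational vector $\eta$, and a positive integer $T$, all written in binary. The required answer is yes if $\eta$ is $2^{-T}$-compatible and no if $\eta$ is not compatible. Either answer is allowed in between. An exact test of compatibility solves this problem, so our lower bounds also apply to exact tests.

\begin{theorem}[Complexity of strong compatibility]\label{thm:main}
Under polynomial-time many-one reductions:
\begin{enumerate}
\item[(i)] \textsc{Compatibility} is $\EXP$-complete. It is $\EXP$-hard when every $J_j\leq3$ and $\eta$ has order at most two.
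\item[(ii)] For binary responses, \textsc{Compatibility} is $\PSPACE$-complete. It is $\PSPACE$-hard when $\eta$ has order at most three and $\|\eta\|_\infty$ and $T$ are bounded by a polynomial in $q$.
\end{enumerate}
\end{theorem}

The time hierarchy theorem gives a language in $\EXP$ that cannot be decided in time $2^n$ \citep{pap}. Reducing from this language gives the following unconditional statement.

\begin{corol}[No efficient criterion]\label{cor:time}
There is a constant $c>0$ such that no deterministic algorithm decides, in time $O(2^{\ell^c})$, whether a second-order parameter of description length $\ell$ with all $J_j\leq3$ is compatible.
\end{corol}

Likewise, neither compatibility nor incompatibility has short certificates unless $\mathrm{NP}=\EXP$. Checking a regression model at one value of the predictors is exactly this problem. The next result shows that the difficulty remains when validity is known.

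\begin{corol}[Likelihood evaluation]\label{cor:lik}
Given a compatible, polynomially bounded $\eta$ of order at most three for binary responses, and a cell $y$, approximating $\pi(y)$ within a factor $6/5$ is $\PSPACE$-hard under Turing reductions.
\end{corol}

\section{Association parameters as programs}
\subsection{Conditioning on a rare cell}
We first illustrate how a rare cell exposes a nonlinear function of the parameters.

\begin{example}[One gate]
Let $Z_1$ take the values $0,1,2$ with probabilities proportional to $1,e^{b_0},e^{-2w}$. Let $Z_2$ be binary with logit $-w$, and put $\eta(1,1)=b_1-b_0$ and $\eta(2,1)=w$. The odds of $Z_2=1$ given $Z_1=0,1,2$ have the form $o$, $oe^{b_1-b_0}$, $oe^{w}$. Matching the margin of $Z_2$ shows that, as $w\to\infty$, the odds given $Z_1=2$ tend to $(1+e^{b_0})/(1+e^{b_1})$.
\end{example}

To generalize this, split $V$ into nonempty sets $V_0$ and $V_1$, and call $V_1$ the \emph{target}. Fix a cell $f$ with $s(f)=V_0$, the \emph{flag}. A cell $y\geq f$ is \emph{flagged} and is written $(f,y')$, where $y'$ is a target cell. All other cells are \emph{ordinary}.

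Let $\Phi:\cJ\to\{0,\dots,h\}$ satisfy $\Phi(0)=0$. It will specify the order of magnitude of each cell. Say that $y$ is \emph{free over} $x$ if $x$ is ordinary, $y>x$ and $\Phi(y)=\Phi(x)$.

\begin{assumption}[Scales]\label{ass:1}
The function $\Phi$ is nondecreasing for $\leq$ and constant on flagged cells. If $y$ is free over $x$, then $y$ is ordinary and $|y|=|x|+1$. Distinct cells that are free over $x$ have distinct supports.
\end{assumption}

Let $\nu$ be a function on $\cJ$ with $\nu(0)=1$. For $S\supseteq s(x)$, put
\[
\nu_S(x)=\nu(x)-\sum_{y\text{ free over }x,\ s(y)\subseteq S}\nu(y).
\]

\begin{assumption}[Leading coefficients]\label{ass:2}
$K^{-1}\leq\nu_S(x)\leq K$ for all $x$ and all $S\supseteq s(x)$.
\end{assumption}

Define a parameter $\eta$ for all responses and a parameter $\zeta$ for the target by
\begin{equation}\label{eq:nominal}
\eta(y)=\sum_{x\leq y}(-1)^{|y|-|x|}\log\{e^{-w\Phi(x)}\nu_{s(y)}(x)\},\qquad \zeta=\Delta\log\nu(f,\cdot).
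\end{equation}

\begin{lemma}[Transfer to the target]\label{lem:transfer}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $0<\delta\leq1/2$ and $w\geq c_1qh\log(NK)+\log(1/\delta)$, where $c_1$ is an absolute constant.
\begin{enumerate}
\item[(i)] If $\eta$ is compatible, then the law of $Z_{V_1}$ given $Z_{V_0}=f$ has parameter within $\delta$ of $\zeta$.
\item[(ii)] If every target parameter within $\delta$ of $\zeta$ is $\alpha$-compatible, then $\eta$ is $\{\alpha e^{-wh}/(2K)\}$-compatible.
\end{enumerate}
\end{lemma}

\subsection{Gates}\label{sec:gates}
We now choose $\Phi$ and $\nu$ so that $\eta$ has low order. Divide $V_0$ into $m$ \emph{gates}, and write $y=(y_1,\dots,y_m,y')$ and $y_{m+1}=y'$. Either every gate is one ternary response with flag value $f_k=2$, or every gate is a pair $y_k=(y_{k1},y_{k2})$ of binary responses with $f_k=11$. Put
\begin{equation}\label{eq:Phi}
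\Phi(y)=q\,\#\{k\leq m:y_k=f_k\}+\sum_{k=1}^{m+1}|y_k|\,\#\{i<k:y_i\neq f_i\}.
\end{equation}

The \emph{context} of gate $k$ is $c=y_{>k}$. Given real functions $b_k(c)$, define $U_0=1$ and $U_k(c)=U_{k-1}(f_k,c)\,G_k(c)$, where
\begin{align}
G_k(c)&=1+e^{b_k(c)}\frac{U_{k-1}(0,c)}{U_{k-1}(1,c)}&&\text{for ternary gates},\label{eq:tern}\\
G_k(c)&=1-e^{b_k(c)}\frac{U_{k-1}(00,c)^2}{U_{k-1}(10,c)\,U_{k-1}(01,c)}&&\text{for binary gates}.\label{eq:bin}
\end{align}
Thus $U_k(c)$ is the product of $G_1,\dots,G_k$, each evaluated with the intervening gates at their flag values. Given a function $a^*$ on target cells, put
\[
a(y)=a^*(y')+\sum_{k=1}^m\one(y_k=1)\,b_k(y_{>k})\qquad\text{or}\qquad a(y)=a^*(y')-\sum_{k=1}^m(1-y_{k1})\,b_k(y_{>k})
\]
in the ternary and binary cases, respectively.

\begin{lemma}[Gate recursion]\label{lem:gates}
Suppose that all $G_k$ are positive and that $|a^*|$, $|b_k|$ and $|\log G_k|$ are at most $\Lambda$, where $\Lambda\geq1$. Then there is a function $\nu$ for which Assumptions~\ref{ass:1} and~\ref{ass:2} hold with $h\leq2q^2$ and $\log K=O(m\Lambda)$, and for which \eqref{eq:nominal} becomes
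\[
\eta=\Delta(a-w\Phi),\qquad\zeta=\Delta(a^*-\log U_m).
\]
\end{lemma}

For ternary gates, $\eta$ has order at most two if $a^*=0$ and each $b_k$ is \emph{additive}, that is, a sum of functions of single responses. For binary gates, $\eta$ has order at most three if $a^*$ and the $b_k$ are quadratic. The target parameter $\zeta$ has no such restriction.

\subsection{Universality of second-order models}
Each step of \eqref{eq:tern} calls the previous step in three different contexts. This branching is enough for any polynomial-space computation.

\begin{lemma}[Universality]\label{lem:univ}
Consider a target with at most $n$ responses, each with at most three categories. Let $X^+(y')$ and $X^-(y')$ be positive integers below $2^{2^n}$. Suppose that their binary digits, as functions of $y'$ and of the digit position, are given by quantified Boolean formulas of size at most $n$. Given $T$, one can construct in time polynomial in $n$ and $\log T$ ternary gates with rational additive $b_k$, and a bound $\Lambda$ as in Lemma~\ref{lem:gates}, such that
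\[
\|\Delta\log U_m+\Delta\log(X^+/X^-)\|_\infty\leq2^{-T}.
\]
\end{lemma}

To go beyond polynomial space, we use the last step of Lemma~\ref{lem:seq} for the target. For binary responses, $t$ is a scalar. For ternary responses, the existence of $t$ is a linear program in exponentially many variables.

\begin{lemma}[A circuit in one table]\label{lem:lp}
Let $n\geq3$, and consider a monotone Boolean circuit with constant inputs and at most $2^{n-2}$ nodes. There are a target with $2n+2$ ternary responses and one binary response, a parameter $\zeta^*=\Delta\log(X^+/X^-)$, and explicit numbers $\alpha,\delta\geq2^{-2^{O(n)}}$ with the following properties.
\begin{enumerate}
\item[(i)] If the output is true, every parameter within $\delta$ of $\zeta^*$ is $\alpha$-compatible.
\item[(ii)] If the output is false, no parameter within $\delta$ of $\zeta^*$ is compatible.
\item[(iii)] The $X^\pm(y')$ are positive integers with $2^{O(n)}$ digits. Each digit is computable in space polynomial in $n$, given access to the circuit.
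\end{enumerate}
\end{lemma}

\section{Relation to existing work}
\subsection{Marginal parameterizations}
\citet{kau} and \citet{br} showed that the multivariate logistic transform is a smooth parameterization, and \citet{br} characterized the hierarchical marginal parameterizations whose components are variation independent. Their margin-by-margin inversion underlies our algorithm, and the binary case of that algorithm follows \citet{qi}. The array $\mu$ is the M\"obius parameter of \citet{dr}. When all nonbaseline categories are rare, \eqref{eq:eta} is close to the log-mean linear parameter $\Delta\log\mu$ of \citet{rlr}. Our constructions use the difference between these two parameters.

\subsection{Complexity of marginal problems}
Deciding whether \emph{some} binary distribution has given pairwise margins is NP-complete \citep{pit}. The present problem is different, because zero higher-order parameters select a particular table at every level. \citet{hsv} prove that membership in Shearer's region is $\#$P-hard, which can be read as a compatibility result for binary tables with structural zeros. \citet{eme} studies the compatibility of succinctly encoded conditional distributions. We know of no earlier lower bound for positive tables under the multivariate logistic link.

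Several ideas in our reductions are borrowed. The simulation of circuits by linear inequalities goes back to \citet{dlr}. \citet{do} embed linear programs in three-way tables with many categories, whereas Lemma~\ref{lem:lp} uses many responses with three categories. Evaluating quantifiers by arithmetic is due to \citet{sha}, and the programs in the proof of Lemma~\ref{lem:univ} resemble the circuits of \citet{poi}. That succinct descriptions raise complexity exponentially is also well known \citep{py}. The new point is that an explicit list of marginal logits and log odds ratios already acts as such a description.

\section{Computation}\label{sec:comp}
Put $\alpha=2^{-T}$ and $\epsilon=(\alpha/N)^{c_2q^2}$ for a large absolute constant $c_2$. The algorithm is as follows.
\begin{enumerate}
\item Reject if $|\eta(y)|>NT$ for some $y$ with $s(y)\neq V$.
\item For each nonempty $S\subsetneq V$, in order of size, form $\lambda_S$ from the values already computed. Find, to accuracy $\epsilon$, the minimizer of \eqref{eq:convex} subject to $\lambda_S+B_St\geq\alpha/2$.
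\item Find $t$ such that $\widehat\pi=\lambda_V+B_Vt\geq\alpha/2$.
\item Let $\rho$ be the radius in Lemma~\ref{lem:stab} for cells at least $\alpha/2$. Compute the parameters of $\widehat\pi$ to accuracy $\rho/4$. Accept if those with $s(y)\neq V$ are within $\rho/2$ of $\eta(y)$.
\end{enumerate}
The algorithm rejects whenever a step fails.

\begin{theorem}[Upper bounds]\label{thm:upper}
For any numbers of categories, this algorithm solves \textsc{Compatibility} in time polynomial in $N$, $T$ and the input length. For binary responses, it can be implemented in space polynomial in the input length.
\end{theorem}

Since $N$ and $T$ are at most exponential in the input length, this gives the upper bounds in Theorem~\ref{thm:main}.

\section{Lower bounds}
\subsection{Proof of hardness in Theorem~\ref{thm:main}(i)}
Fix a language in $\EXP$ and an input $z$. The usual tableau construction gives a monotone circuit with at most $2^{n-2}$ nodes, where $n$ is polynomial in $|z|$, whose output is true exactly when $z$ is in the language. Its node types and wires are computable from their indices in polynomial space \citep{gol,pap}.

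Apply Lemma~\ref{lem:lp}. The digits of $X^\pm$ are computable in polynomial space, so we can write down quantified Boolean formulas for them in polynomial time \citep{sm}. Lemma~\ref{lem:univ}, applied with a polynomially larger $n$, gives ternary gates such that $\zeta=-\Delta\log U_m$ is within $\delta/2$ of $\zeta^*$.

Now apply Lemma~\ref{lem:gates} with $a^*=0$, and Lemma~\ref{lem:transfer} with $\delta/2$ and an integer $w$. The vector $\eta=\Delta(a-w\Phi)$ is rational and has order at most two. If the circuit is false, $\eta$ is not compatible. If it is true, $\eta$ is $2^{-T}$-compatible for any $T$ with $2^{-T}\leq\alpha e^{-wh}/(2K)$. The numbers $\Lambda$, $w$ and $T$ have polynomially many digits, so $(\eta,T)$ is constructed in polynomial time. \qed

\subsection{Proof of hardness in Theorem~\ref{thm:main}(ii)}
It is $\PSPACE$-hard to evaluate
\begin{equation}\label{eq:qbf}
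\neg\exists u_n\,\neg\exists u_{n-1}\cdots\neg\exists u_1\ \psi(u),
\end{equation}
with $n$ even and $\psi$ in conjunctive normal form \citep{sm}. We use binary gates, ordered by level. Level $0$ has one gate for each clause. Level $l\in\{1,\dots,n\}$ has two gates, $(l,0)$ and $(l,1)$. The target has three binary responses, and $a^*(y')=2y_1'y_3'-2y_2'y_3'$.

Put $z_i=1-y_{i1}$. For a gate $k$ at level $l$, let $P_k$ be the sum of the following nonnegative integers:
\begin{enumerate}
\item[(a)] $(y_{i1}-y_{i2})^2$, for each gate $i>k$;
\item[(b)] $z_i$, for each gate $i>k$ at level $l$;
\item[(c)] $(z_{(l',0)}+z_{(l',1)}-1)^2$, for each level $l'>l$;
\item[(d)] $2-y_1'-y_2'$;
\item[(e)] if $l=0$, the value $z_{(l',\beta)}$ for each literal ``$u_{l'}=\beta$'' of the clause.
\end{enumerate}
Let $\epsilon=c_34^{-n}$ for a small rational constant $c_3$, let $L=\lceil\log(20m/\epsilon)\rceil$, and put $b_k=-\epsilon-LP_k$. This is quadratic in the context. Call gate $k$ \emph{off} when $P_k\geq1$.

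We claim that $\epsilon/2\leq G_k\leq1$ in every context, and that $G_k\geq1-e^{-L}$ when gate $k$ is off. Suppose this holds for earlier gates. Then $U_{k-1}\leq1$, and any product of off gates is at least $1-\epsilon/20$. By (a), both factors in the denominator of \eqref{eq:bin} are such products. Hence $0<1-G_k\leq e^{-3\epsilon/4-LP_k}$, which proves the claim.

Encode an assignment of $u_{l+1},\dots,u_n$ by the context with $y_1'=y_2'=1$ in which gate $(l',u_{l'})$ is $00$ and its partner is $11$, for each $l'>l$. Let $X_l$ be the value of $U$ at the last gate of level $l$ in this context.

In $X_0$, a satisfied clause is off by (e). An unsatisfied clause has $P_k=0$, and its call with $00$ turns the earlier gates off by (b), so its value is at most $2\epsilon$. Thus $X_0=\psi(u)\pm2\epsilon$.

In $X_l$ with $l\geq1$, the lower levels are off by (c), and both gates of level $l$ have $P_k=0$. The call of gate $(l,\beta)$ with $00$ returns $X_{l-1}$ at $u_l=\beta$, times at most one off gate. Therefore
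\[
X_l=\prod_{\beta=0}^1\bigl\{1-(X_{l-1}|_{u_l=\beta})^2\bigr\}\pm5\epsilon .
\]
On $\{0,1\}^2$ this product computes $\neg\exists u_l$, and on $[0,1]^2$ it is $4$-Lipschitz. It follows that $X_n$ is within $4^{n+1}\epsilon=4c_3$ of the truth value of \eqref{eq:qbf}.

We have $U_m(y')=X_n$ if $y_1'=y_2'=1$. Otherwise $U_m(y')=1\pm\epsilon$ by (d). Moreover, $U_m$ does not depend on $y_3'$. So, up to errors $O(\epsilon)$, the parameter $\zeta$ is that of Example~\ref{ex:triangle}, with log odds ratio $-\log X_n$ for the first pair and third-order parameter zero.

Choose an absolute constant $\delta\leq1/20$, and then $c_3$, small enough. If \eqref{eq:qbf} is true, Lemma~\ref{lem:stab} shows that all parameters within $\delta$ of $\zeta$ are $\alpha$-compatible for an absolute $\alpha>0$. If it is false, the first log odds ratio of $\zeta$ exceeds $2$. For fixed margins, the probability of disagreement decreases with the log odds ratio. All parameters within $\delta$ of $\zeta$ therefore have $d_{12},d_{13}<0.3$ and $d_{23}>0.7$, so none is compatible.

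Lemmas~\ref{lem:transfer} and~\ref{lem:gates} complete the reduction. Here $\Lambda$ is polynomial in $q$, and hence so are $w$, $\|\eta\|_\infty$ and $T$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:lik}]
Delete the third target response and put $a^*=0$. A product table shows that the hypothesis of Lemma~\ref{lem:transfer}(ii) now holds in both cases, so $\eta$ is compatible. By Lemma~\ref{lem:transfer}(i), for small $c_3$ the conditional log odds ratio of the target is at most $0.1$ if \eqref{eq:qbf} is true and at least $1.9$ otherwise. Approximations to the four flagged cells determine it within $4\log(6/5)<0.75$.
\end{proof}

\section{Discussion}
This article determines the complexity of deciding whether a multivariate logistic model exists. The results support the use of joint links, such as that of \citet{zmr}, when there are many responses: under those links every coefficient value is valid. Marginal links need restrictions that guarantee validity, or enough time to work with the whole table. Three questions remain.

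\subsection{Second-order models for binary responses}
Our binary gates need third-order terms, both in \eqref{eq:Phi} and in $a$. Theorem~\ref{thm:upper} places the binary second-order problem in $\PSPACE$, but we have not shown that it is complete.

\subsection{Moderate parameters}
These are worst-case results. In Theorem~\ref{thm:main}(i) the log odds ratios have polynomially many digits but exponential size. They are of polynomial size in Theorem~\ref{thm:main}(ii). It would be useful to know the complexity when they are bounded by a constant.

\subsection{Parameters near the boundary}
The upper bounds depend on the precision $T$. An exact test must also decide parameters arbitrarily close to the boundary of the compatible set, and it may be harder still.

\section*{Supplementary Material}
\subsection*{S1\quad Proofs of Lemmas~\ref{lem:seq} and~\ref{lem:stab}}
The set $\{t:\lambda_S+B_St\geq0\}$ is compact, and \eqref{eq:convex} is strictly convex on it. Its slope is $-\infty$ when moving from a boundary point toward a positive table, so the minimizer is interior. Since the columns of $B_S$ sum to zero, the gradient is $B_S^\top\log(\lambda_S+B_St)-\eta_S$. This proves Lemma~\ref{lem:seq}.

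For Lemma~\ref{lem:stab}, consider a distribution with all cells at least $\alpha/2$, and put $D=\operatorname{diag}(\pi_S)$. Differentiation gives $d\eta_S=B_S^\top D^{-1}(d\lambda_S+B_S\,dt)$. The matrix $B_S$ contains an identity block and $D\preceq I$, so
\begin{equation}\label{eq:hess}
B_S^\top D^{-1}B_S\succeq I .
\end{equation}
Let $m_k=\max_{|y|\leq k}|d\mu(y)|$. The operator norm of $B_S$ is at most $N$, and $\|d\lambda_S\|_2\leq N^{3/2}m_{|S|-1}$. Hence $m_k\leq N^{1/2}\|d\eta\|_\infty+2N^{5/2}\alpha^{-1}m_{k-1}$, with $m_0=0$. It follows that $\|d\mu\|_\infty$ and $\|d\pi\|_\infty$ are at most $\Gamma\|d\eta\|_\infty$.

The differential is thus invertible, and we can lift the segment from $\eta$ to $\eta'$. The lifted path has length less than $\alpha/2$, so it stays in the region where these bounds hold. \qed

\subsection*{S2\quad Proof of Lemma~\ref{lem:transfer}}
Call a cell \emph{regular} if it is ordinary or equals $f$. Put $\tilde\mu(y)=e^{w\Phi(y)}\mu(y)$ and $\tilde\pi_S(x)=e^{w\Phi(x)}\pi_S(x)$. Group the regular cells by the pair $(|y|,\Phi(y))$, and number the classes $1,2,\dots$ in lexicographic order. There are at most $(q+1)(h+1)$ classes. Define
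\[
\epsilon_0=N(2K^2)^{q+1}e^{-w},\qquad\epsilon_i=4N^2K^2\epsilon_{i-1},
\]
and let $\epsilon_*$ be the last of these numbers. For large $c_1$, we have $2N^2K\epsilon_*\leq\delta$. We will use $q+2\leq N$, and $|\log(1+z)|\leq2|z|$ for $|z|\leq1/2$.

\medskip\noindent\textbf{Step 1.} We claim that if a positive table $\pi_S$ has the prescribed parameters on all subsets of $S$, then $\tilde\mu(y)=\nu(y)\pm\epsilon_i$ for each regular $y$ of class $i$ with $s(y)\subseteq S$.

We use induction on $|S|$; the empty set is trivial. The induction hypothesis and $\mu(f,y')\leq\mu(f)$ give $\tilde\mu(y)\leq2K$ when $s(y)\subsetneq S$, and also for flagged $y\neq f$ with $s(y)=S$. For a regular $y$ with $s(y)=S$, every $x<y$ is ordinary, and \eqref{eq:eta} and \eqref{eq:nominal} give
\begin{equation}\label{eq:top}
\log\frac{\tilde\mu(y)}{\nu(y)}=\sum_{x<y}(-1)^{|y|-|x|+1}\log\frac{\tilde\pi_S(x)}{\nu_S(x)} .
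\end{equation}

We first derive a crude upper bound. By \eqref{eq:ie}, $\pi_S(x)\leq\lambda_S(x)$ when $|S|-|x|$ is odd, and $\pi_S(x)\geq\lambda_S(x)$ when it is even. If $|S|-|x|\geq2$, then $e^{w\Phi(x)}\lambda_S(x)=\nu_S(x)\pm N\epsilon_*$, because every term that is neither $x$ nor free over $x$ carries a factor at most $e^{-w}$. These cells contribute at most $2N^2K\epsilon_*\leq1/2$ to \eqref{eq:top}. Each of the at most $q$ other cells has $\lambda_S(x)=\mu(x)$ and contributes at most $\log(2K^2)$. Thus $\tilde\mu(y)\leq(2K^2)^{q+1}$.

This bound now holds for all cells supported within $S$. So, for ordinary $x$,
\begin{equation}\label{eq:lead}
\tilde\pi_S(x)=\tilde\mu(x)-\sum_{y\text{ free over }x,\ s(y)\subseteq S}\tilde\mu(y)\pm\epsilon_0 .
\end{equation}

Next, treat the regular cells with support $S$ in class order. Let $y$ have class $i$, put $d=\tilde\mu(y)-\nu(y)$, and let $x<y$. Any cell $y''\neq y$ in the sum in \eqref{eq:lead} belongs to an earlier class. This is clear if $|y''|<|y|$. Otherwise $y''$ and $y$ have the same support, so $y$ is not free over $x$ and $\Phi(y'')=\Phi(x)<\Phi(y)$. Therefore
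\[
\tilde\pi_S(x)=\nu_S(x)-d\,\one(y\text{ is free over }x)\pm N\epsilon_{i-1}.
\]
Suppose $|d|>N\epsilon_{i-1}$. The left side of \eqref{eq:top} has the sign of $d$. The terms on the right for which $y$ is free over $x$ have the opposite sign. The other terms total at most $2N^2K\epsilon_{i-1}$ in absolute value. Hence $|d|\leq4N^2K^2\epsilon_{i-1}=\epsilon_i$, which proves the claim.

\medskip\noindent\textbf{Step 2.} By the claim and \eqref{eq:lead}, every ordinary cell satisfies
\begin{equation}\label{eq:ord}
\tilde\pi_S(x)=\nu_S(x)\pm N\epsilon_* .
\end{equation}
Let $y=(f,y')$ have support $S$, with $y'\neq0$, and equate \eqref{eq:eta} with \eqref{eq:nominal}. The ordinary terms differ by at most $2N^2K\epsilon_*\leq\delta$ in total. The flagged terms of \eqref{eq:eta} sum to the parameter at $y'$ of the conditional law given $Z_{V_0}=f$. Those of \eqref{eq:nominal} sum to $\zeta(y')$, since $\Phi$ is constant on them. So the conditional parameter is within $\delta$ of $\zeta(y')$. This proves (i), and the same statement in every margin that exists.

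\medskip\noindent\textbf{Step 3.} For (ii), we construct the margins by induction. Suppose that all proper margins of $S$ exist with the prescribed parameters. By Lemma~\ref{lem:seq}, it suffices to find one positive table on $S$ with these margins. For regular $y$ with support $S$, set $\tilde\mu(y)=\nu(y)$.

It remains to specify the flagged cells when $S=V_0\cup A$ with $A\subseteq V_1$ nonempty. By Step 2, the conditional laws on the proper subsets of $A$ have parameters within $\delta$ of $\zeta$. Extend these parameters by $\zeta$ to all other target cells, and let $Q$ witness the $\alpha$-compatibility of the result. By uniqueness, $Q$ has the given conditional laws on the proper subsets of $A$. Set $\mu(f,y')=\mu(f)Q_A(y')$ for $s(y')=A$.

In the table defined by \eqref{eq:ie}, the flagged cells equal $\mu(f)Q_A$. All $\tilde\mu$ are at most $2K$, so \eqref{eq:lead} and \eqref{eq:ord} hold for the ordinary cells. Every cell is therefore at least $\alpha e^{-wh}/(2K)$. This completes the induction, and for $S=V$ the table is the required witness. \qed

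\subsection*{S3\quad Proof of Lemma~\ref{lem:gates}}
Make one zero coordinate of a cell nonzero. If this brings a gate to its flag value, \eqref{eq:Phi} increases by at least $q-(q-1)=1$. Otherwise, if the coordinate lies in block $k$, it increases by $\#\{i<k:y_i\neq f_i\}$.

For an ordinary cell $x$, let $k(x)$ be the first gate not at its flag value. There are cells free over $x$ only if this gate is entirely zero. They are then obtained by setting it to $1$ in the ternary case, or to $10$ or $01$ in the binary case. On flagged cells, $\Phi=qm$. This verifies Assumption~\ref{ass:1}.

Subtract a constant from $a$ so that $a(0)=0$. For flagged $y$, put $\nu(y)=e^{a(y)}/U_m(y')$, which gives the stated $\zeta$. For ordinary $y$, with $k=k(y)$ and $c=y_{>k}$, put
\[
\nu(y)=\frac{e^{a(y)}}{U_{k-1}(y_k,c)\,r(y)} .
\]
Here $r(y)=1$ if $y_k$ is zero. In the ternary case, $r(y)=G_k(c)$ if $y_k=1$. In the binary case, $r(y)=1+o_1$ if $y_k=10$ and $r(y)=1+o_2$ if $y_k=01$, where
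\[
o_1=e^{b_k(c)}\frac{U_{k-1}(00,c)}{U_{k-1}(10,c)},\qquad o_2=\frac{U_{k-1}(00,c)}{U_{k-1}(01,c)},\qquad G_k(c)=1-o_1o_2 .
\]

Let gate $k=k(x)$ of $x$ be zero. Setting it to $1$ or $10$ increases $a$ by $b_k(c)$, and setting it to $01$ leaves $a$ unchanged. Thus the cells free over $x$ have $\nu(y)/\nu(x)$ equal to $1-1/G_k$ in the ternary case, and to $o_1/(1+o_1)$ and $o_2/(1+o_2)$ in the binary case. Consequently,
\[
\log\nu_S(x)=\log\nu(x)+\sum_{\emptyset\neq C\subseteq S\setminus s(x)}\kappa(x,C),
\]
where the only nonzero coefficients occur for such $x$ and are
\begin{align*}
\kappa(x,\{k\})&=-\log G_k&&\text{(ternary)},\\
\kappa(x,\{kj\})&=-\log(1+o_j),\quad\kappa(x,\{k1,k2\})=\log G_k&&\text{(binary)}.
\end{align*}
These formulas give Assumption~\ref{ass:2} with $\log K=O(m\Lambda)$.

Let $y^{-C}$ be $y$ with the coordinates in $C$ set to zero, and define
\[
F(y)=\log\nu(y)+\sum_{\emptyset\neq C\subseteq s(y)}(-1)^{|C|}\kappa(y^{-C},C).
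\]
Expanding $\Delta F(y)$ and reindexing each term by $y^{-C}$ and $C$ shows that $\Delta F(y)=\sum_{x\leq y}(-1)^{|y|-|x|}\log\nu_{s(y)}(x)$. Hence $\eta=\Delta(F-w\Phi)$. In the sum defining $F$, each gate $j$ in the initial run of flag values contributes $\log G_j(y_{>j})$. Gate $k(y)$, if there is one, contributes $\log r(y)$. These terms cancel the denominator of $\nu(y)$, so $F=a$. \qed

\subsection*{S4\quad Proof of Lemma~\ref{lem:univ}}
A \emph{program} is a list of positive functions $X_0=1,X_1,X_2,\dots$ of an integer vector $v$. Each line $X_l(v)$ has one of the forms
\[
e^{A(v)},\qquad1+X_i(v),\qquad X_i(v+s)^{\pm1}X_j(v+s')^{\pm1},
\]
where $i,j<l$, the function $A$ is affine with rational coefficients, and $s,s'$ are zero or coordinate vectors. Programs can add, because $X+Y=Y(1+X/Y)$.

\medskip\noindent\textbf{Step 1: a program for $X^+/X^-$.} The vector $v$ holds the category indicators of $y'$, the bits of a digit position, and the quantified variables. The last two groups start at zero. Write the formulas using $\neg$, $\vee$ and $\exists$, with distinct quantified variables, and let $n'=O(n)$ bound their size.

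Represent a variable by $e^{L(2v_i-1)}$, negation by the reciprocal, disjunction by the sum, and $\exists v_i$ by $X(v)+X(v+e_i)$. By induction, a true formula has value at least $2^{-n'}e^L$ and a false one at most $2^{n'}e^{-L}$. So $Y_0=1/(1+1/X)$ is within $2^{n'}e^{-L}$ of the digit.

Compute $2^{2^i}$ by repeated squaring. For $0\leq i<n$, put $Y_{i+1}(v)=Y_i(v)+2^{2^i}Y_i(v+e_i)$, where $e_i$ now marks bit $i$ of the position. Then $Y_n$ is within $2^{2^n+n'}e^{-L}$ of the required integer.

Do this for $X^+$ and $X^-$, and end the program with the line $1+e^{L}X^-/X^+$, using the computed values. For a suitable $L=O(2^n+T)$, its logarithm is $L-\log(X^+/X^-)\pm2^{-T-n-1}$.

\medskip\noindent\textbf{Step 2: compilation into gates.} We give line $l$ two \emph{classes} $l^+$ and $l^-$, each with at most two gates. The product of the intended values in $l^+$, divided by that in $l^-$, will be $X_l$.

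Both classes of line $0$ are empty. The line $1+X_i$ has one gate in $l^+$ and none in $l^-$. Any other line is a product of at most two factors $Y$. Since $Y=(1+Y)/(1+1/Y)$, we put a gate $1+Y$ in $l^+$ and a gate $1+1/Y$ in $l^-$ for each factor. Every gate $k$ then has an intended value of the form
\[
1+e^{A_k(v)}\,\Pi_{\beta_k}(v+s_k)/\Pi_{\gamma_k}(v+s_k),
\]
where $\Pi$ denotes the product over a class, and $\beta_k,\gamma_k$ are classes of an earlier line. Order the gates by line, and let $\theta_k$ be the class of gate $k$.

Attach to each context a \emph{state} $(p,v)$, where $p$ has one coordinate for each class. A target cell $y'$ has state $(e_\theta,v)$, where $\theta$ is the plus class of the last line and $v$ encodes $y'$. Gate $k$ adds
\[
(e_{\beta_k}-e_{\theta_k},\,s_k),\qquad(e_{\gamma_k}-e_{\theta_k},\,s_k),\qquad(0,0)
\]
to the state when its value is $0$, $1$, $2$, respectively. The state is additive in the context, and its entries are at most $m+1$ in absolute value. Let the integer $\bar A$ bound all $|A_k|$ on this range. Put
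\[
b_k=L_k(p_{\theta_k}-1)+A_k(v),\qquad L_k=\Lambda_{k-1}+\bar A+L',\qquad\Lambda_k=2\Lambda_{k-1}+1+\bar A+(m+2)L_k,
\]
with $\Lambda_0=0$. By \eqref{eq:tern}, $0\leq\log U_k\leq\Lambda_k$ in every context, and we may take $\Lambda=\Lambda_m$.

Now consider a context in which $p$ is a coordinate vector. If $p\neq e_{\theta_k}$, then $0\leq\log G_k\leq e^{-L'}$, and we declare the intended value to be $1$. If $p=e_{\theta_k}$, then $b_k=A_k(v)$, and the two calls in \eqref{eq:tern} have states $(e_{\beta_k},v+s_k)$ and $(e_{\gamma_k},v+s_k)$.

The function $\log(1+e^z)$ is $1$-Lipschitz. So the largest error $E_k$ in $\log G_k$ over such contexts satisfies $E_k\leq e^{-L'}+2\sum_{i<k}E_i$. Hence $\log U_m(y')$ is within $3^me^{-L'}$ of the logarithm of the last line. Take an integer $L'=O(m+n+T)$ that makes this at most $2^{-T-n-1}$. The operator $\Delta$ removes constants and multiplies errors by at most $2^n$. All numbers used have polynomially many digits. \qed

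\subsection*{S5\quad Proof of Lemma~\ref{lem:lp}}
\noindent\textbf{Step 1: inequalities.} Give each node $g$ a variable $\xi_g$. For $g=a\wedge b$, write the two forms $\xi_a-\xi_g$ and $\xi_b-\xi_g$. For $g=a\vee b$, with $a\neq b$ without loss of generality, write $\xi_a+\xi_b-\xi_g$. For a false input, write $-\xi_g$. Add the \emph{output form} $\xi_{\rm out}$. These are the rows of a matrix $A$ with entries in $\{0,\pm1\}$. Pad $A$ with zeros, and index its rows and columns by $\{1,2\}^n$.

The truth values make every form nonnegative. Conversely, if every form is at least $-E$, then induction along the circuit gives
\begin{equation}\label{eq:false}
\xi_g\leq(2^k-1)E\quad\text{when the $k$th node $g$ is false.}
\end{equation}
Put $E=(n+3)2^{n+2}$, $D=2^{2^n+1}E$ and $H=2^{2n+4}D$.

\medskip\noindent\textbf{Step 2: face sums.} Let $r=2n+2$. Write the vertices of $\{1,2\}^r$ as $y=(i,e,g,c)$, with $i,g\in\{1,2\}^n$ and $e,c\in\{1,2\}$. Let $\chi(i,e)$ be $-1$ to the power of the sum of the digits of $(i,e)$. A ternary cell $x$ defines the face $\{y:y\geq x\}$. For real numbers $t_y$, let $\sigma(x)$ be their sum over this face. We assign each face an interval $(l_x,h_x)$.
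\begin{enumerate}
\item[(a)] Every edge with $c=1$ whose direction is a coordinate of $(i,e)$ gets $(-1,1)$.
\item[(b)] If $A_{ig}=-\chi(i,e)$, the edge $(i,e,g,\cdot)$ gets $(-1,1)$. Otherwise the vertex $(i,e,g,2)$ gets $(-1,1)$.
\item[(c)] The face $(i,\cdot,\cdot,2)$ gets $(D,H)$ if $i$ is the output row, and $(-1,H)$ otherwise.
\item[(d)] Every other face gets $(-H,H)$.
\end{enumerate}
Given $\xi$, define $t^\xi(i,e,g,1)=\chi(i,e)\xi_g$ and $t^\xi(i,e,g,2)=A_{ig}\xi_g\,\one\{A_{ig}=-\chi(i,e)\}$. For $t^\xi$, the sums in (a) and (b) vanish, and the sum in (c) is $(A\xi)_i$.

If the output is true, take $\xi$ to be $2D$ times the truth values. Then $l_x+1\leq\sigma(x)\leq h_x-1$ for all $x$.

If the output is false, no $t$ satisfies $l_x-1\leq\sigma(x)\leq h_x+1$ for all $x$. To see this, take such a $t$, fix $(i_0,e_0)$, and put $\xi_g=\chi(i_0,e_0)\,t(i_0,e_0,g,1)$. Following at most $n+1$ edges of type (a), and then using (b), gives $\|t-t^\xi\|_\infty\leq2(n+2)$. By (c), every form is then at least $-E$, and $\xi_{\rm out}\geq D-E$. This contradicts \eqref{eq:false}.

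\medskip\noindent\textbf{Step 3: the table.} Add one binary response and define an integer table $W^0$. If $r-|x|$ is even, put $W^0(x,1)=-l_x$ and $W^0(x,0)=h_x$. If it is odd, interchange these two entries. By \eqref{eq:ie}, the signed tables with the same proper margins as $W^0$ are exactly those with entries $\sigma(x)-l_x$ and $h_x-\sigma(x)$, for some $t$.

All entries of $W^0$ are at least $1$, except for one entry $-D$. Every line of the table through this entry contains an entry $H$. In the binary direction this follows from (c). In a ternary direction, the line contains a face of dimension $n$ or $n+2$, which has type (d). So every entry of every proper margin of $W^0$ is at least $1$.

Let $\Sigma$ be the total of $W^0$. Let $\zeta^*$ consist of the parameters of the proper margins of $W^0/\Sigma$, with $\zeta^*=0$ on the full support. Let $N_1$ be the number of target cells. Let $\Gamma$ be as in Lemma~\ref{lem:stab} for the target, with the lower bound $(N_1H)^{-1}\leq1/\Sigma$ on the cells. Put $\alpha=(2N_1H)^{-1}$ and $\delta=(4N_1^2H\Gamma)^{-1}$.

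If the output is true, Step 2 gives a distribution with these proper margins and all cells at least $1/\Sigma$. Apply Lemma~\ref{lem:stab} to it, keeping its own parameters on the full support. This gives (i).

If the output is false, suppose a distribution $Q$ has parameter within $\delta$ of $\zeta^*$. Apply Lemma~\ref{lem:stab} to each proper margin. The values $\mu(y)$ with proper support differ between $Q$ and $W^0/\Sigma$ by at most $\Gamma\delta$. By \eqref{eq:ie}, $\Sigma Q$ is then within $N_1\Sigma\Gamma\delta\leq1$ of a signed table with the proper margins of $W^0$. This contradicts Step 2 and gives (ii).

Finally, $\zeta^*=\Delta\log X$ for
\[
X(y')=\prod_{0\neq y\leq y',\ s(y)\neq V_1}\ \prod_{x\leq y}W^0_{s(y)}(x)^{(-1)^{|y|-|x|}} .
\]
Let $X^+$ and $X^-$ be the products of the entries with exponent $+1$ and $-1$. They are products of $2^{O(n)}$ sums of $2^{O(n)}$ integers, each with $2^{O(n)}$ digits. Iterated sums and products are computable in space polylogarithmic in their length \citep{pap}, which gives (iii). \qed

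\subsection*{S6\quad Proof of Theorem~\ref{thm:upper}}
If the algorithm accepts, Lemma~\ref{lem:stab} applied to $\widehat\pi$ gives a positive distribution with the prescribed parameters on all proper subsets. So $\eta$ is compatible by Lemma~\ref{lem:seq}.

Conversely, let $\pi\geq\alpha$ witness $\alpha$-compatibility. Step 1 does not reject, by \eqref{eq:eta}. Suppose that the values computed on proper subsets of $S$ are within $e$ of the true $\mu$. Together with the true values on support $S$, they define a table within $Ne$ of $\pi_S$. Its parameters are within $2N^2e/\alpha$ of those of $\pi_S$. Replace its top parameters by $\eta_S$. By Lemma~\ref{lem:stab}, the exact minimizer in Step 2 is then within $2\Gamma N^2e/\alpha$ of the truth, and the constraint is inactive.

The error thus grows by a factor $(N/\alpha)^{O(q)}$ at each of the $q$ levels. For large $c_2$ it remains small enough for these estimates to apply, and for Steps 3 and 4 to succeed.

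By \eqref{eq:hess}, the objective in Step 2 is strongly convex. On these instances its feasible set contains a ball of radius $\alpha/(4N)$, and its gradient on that set is polynomially bounded in $N$ and $T$. The ellipsoid method \citep{gls} therefore performs Steps 2 and 3 in time polynomial in $N$, $T$ and the input length. On other instances, we reject if this time is exceeded.

For binary responses, $t$ is a scalar and Step 3 compares a maximum with a minimum. Step 2 solves
\[
\prod_{|S|-|x|\text{ even}}\{\lambda_S(x)+t\}=e^{\eta_S}\prod_{|S|-|x|\text{ odd}}\{\lambda_S(x)-t\}.
\]
Approximate $e^{\eta_S}$ by its Taylor series. \citet{neff} proved that all roots of an integer polynomial can be approximated to a specified number of bits in $\mathrm{NC}$, that is, in polylogarithmic parallel time with polynomially many processors. Among the real parts of the approximate roots that lie in the feasible interval, choose the one at which the ratio of the two sides is closest to one. On that interval the logarithm of the ratio has derivative between $1$ and $2N/\alpha$. So $\mathrm{poly}(N,T)$ bits of working precision give accuracy $\epsilon$.

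Each level, as well as Steps 3 and 4, is therefore computable in space polylogarithmic in $N$ and $T$ and polynomial in the input length. Composing these stages, and recomputing intermediate bits when they are needed, uses polynomial space. \qed

\end{document}
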